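# A Sharp Threshold for Convexity of Gaussian Wasserstein KL Balls and NP-Hardness of Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the convexity behind classical information projection survives for the Wasserstein Kullback–Leibler (WKL) divergence between nondegenerate Gaussian measures on $\mathbb R^n$. Let the source $\mu$ have smallest covariance eigenvalue $\lambda$. In every dimension, the ball $\{\nu: D_{\rm WKL}(\mu\Vert\nu)\le c\lambda\}$ is convex in moment coordinates if and only if $c\le1/4$. For $1/4<c\le1/2$, two such balls can have a disconnected intersection, so no change of coordinates raises the threshold.

The same constant governs computation. Consider minimizing the divergence over the target, under linear inequalities on its first two moments, with a feasible Gaussian supplied. If the infimum is below $\lambda/4$, this can be done to any additive accuracy in polynomial time. If it is only known to be below $c\lambda$ for a fixed $c>1/4$, approximation within some factor greater than one is NP-hard, even for a standard Gaussian source. Unless P = NP, the best polynomial-time factor is $(1+o(1))\log c$ as $c\to\infty$. Projecting in the 2-Wasserstein distance attains this factor.

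**Keywords:** Wasserstein KL divergence, Gaussian measures, information projection, convexity, hardness of approximation

## 1 Introduction

Information projection is one of the basic operations of information geometry. One minimizes $D_{\rm KL}(\nu\Vert\mu)$ over the measures $\nu$ that satisfy given moment constraints [1]. On the Gaussian family this is a convex problem in moment coordinates, however far the constraints lie from $\mu$. We ask what remains of this property when the divergence takes the geometry of the sample space into account.

Applying the canonical-divergence construction of Ay and Amari [2] to the Otto metric and its $e_1$-connection [3], Datar and Ay [4] obtained the Gaussian Wasserstein KL divergence $D_{\rm WKL}(\mu\Vert\nu)$. It is the counterpart of $D_{\rm KL}(\nu\Vert\mu)$. They proved that every pair of nondegenerate Gaussian measures has a unique quadratic connector, derived a closed formula, and extended it continuously to singular targets. Stein, Datar and Ay [5] then used this formula as a regularizer in stochastic control. Throughout this article, WKL divergence means the function given by that formula.

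The univariate experiments in [4, Section 3.4] show some nonconvex sublevel sets, and some gradient-descent trajectories that drift toward zero variance. The authors point out that these plots do not establish a universal threshold, and they leave both convexity and convergence open.

We prove that a universal threshold exists. It is one quarter of the smallest eigenvalue of the source covariance, independently of the dimension and of the other eigenvalues (Theorem 4). Up to this level the divergence is strictly convex in moment coordinates, and its gradient flow for every smooth Riemannian metric converges to the source. Every larger ball is nonconvex.

We then show that a different algorithm cannot repair this failure unless P = NP. Projection onto linear moment inequalities becomes NP-hard at exactly the same level. For large levels we determine the optimal approximation factor to leading order (Theorem 11). In the worst case, no polynomial-time algorithm does asymptotically better than replacing WKL divergence by the squared Wasserstein distance.

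Two other lines of work are relevant. For covariances of trace one, the covariance part of WKL divergence is one quarter of Nagaoka's SLD $e$-divergence of quantum states, which is known to violate data processing [6, Section 6]. Our reduction turns a related violation, an increase under marginalization, into a hardness gap. Its combinatorial input is the hardness of norm maximization over polytopes, which goes back to Bellare and Rogaway [7] and Brieden [8]. The hardness of Wasserstein barycenters in [9] concerns discrete measures and a different objective. We know of no earlier convexity threshold or hardness result for WKL divergence.

Section 2 establishes the convexity threshold and its consequences, and Section 3 treats projection. Appendix A proves the form of norm-maximization hardness that we use. Appendix B supplies the bit-complexity details of the algorithms.

## 2 Convexity of WKL Balls on the Gaussian Manifold

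The main task in this section is to estimate the second derivative of WKL divergence without any dependence on the dimension or on the condition number of the source.

**Notation and conventions.** We write $S_n$ for the real symmetric matrices and $\preceq$ for the semidefinite order. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Scalar functions act on $S_n$ by spectral calculus. Standard facts about matrix functions can be found in [10].

Let $\mathcal G$ be the manifold of nondegenerate Gaussian measures on $\mathbb R^n$. We identify it, through the moment chart $\mathcal N(m,\Sigma)\mapsto(m,M)$ with $M=\Sigma+mm^\top$, with the open convex set
$$
\mathcal D=\{(m,M)\in\mathbb R^n\times S_n: M-mm^\top\succ0\}.
$$
Segments in $\mathcal D$ are the intrinsic mixture geodesics of [4, Appendix A]. Convexity refers to this chart unless another is named.

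### 2.1 The Closed Formula and Its Scalar Profiles

Define
$$
\phi(r)=2r^2\log r-r^2+1,\qquad \kappa(r)=\frac{\phi(r)}{(r-1)^2},
$$
extended continuously by $\phi(0)=\kappa(0)=1$ and $\kappa(1)=2$. Since $\phi'(r)=4r\log r$, the function $\phi$ decreases to zero on $[0,1]$ and increases afterwards.

For $\mu=\mathcal N(m_0,\Sigma_0)$ and $\nu=\mathcal N(m,\Sigma)$, let
$$
R=\Sigma_0^{-1/2}\big(\Sigma_0^{1/2}\Sigma\Sigma_0^{1/2}\big)^{1/2}\Sigma_0^{-1/2},
$$
so that $R\Sigma_0R=\Sigma$. The formula of Datar and Ay [4, Sections 3.1 and 3.5] reads
$$
F:=4D_{\rm WKL}(\mu\Vert\nu)=\operatorname{Tr}\big(\Sigma_0\phi(R)\big)+(m-m_0)^\top\kappa(R)(m-m_0).\tag{1}
$$
For fixed $\mu\in\mathcal G$, this function is smooth on $\mathcal D$ and continuous on $\overline{\mathcal D}$.

Put $\lambda=\lambda_{\min}(\Sigma_0)$ and define the ball of relative radius $c>0$ by
$$
\mathcal B_\mu(c)=\{\nu\in\mathcal G: D_{\rm WKL}(\mu\Vert\nu)\le c\lambda\}.
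$$
Translations and dilations of $\mathbb R^n$ act affinely on moments and preserve $F/\lambda$. We may therefore take $\mu$ to be *normalized*, meaning $m_0=0$ and $\lambda=1$. Then $\mathcal B_\mu(c)=\{F\le4c\}$.

**Lemma 1.** *For $r\ge0$,*
$$
\kappa(r)=1+\int_0^\infty\frac{2s}{(1+s)^2}\,\frac{r}{r+s}\,ds.\tag{2}
$$
*The function $\kappa$ is increasing, concave and $C^1$ on $[0,\infty)$, with $\kappa'(0)=2$. For $r>0$,*
$$
\kappa'(r)\le\frac{2}{3\sqrt r},\qquad r|\kappa''(r)|\le\min\Big\{\frac{16}{27},\,\kappa'(r)\Big\}.\tag{3}
$$
*Let $R\succeq\rho I\succ0$ and $H\in S_n$. The first two derivatives of $t\mapsto\kappa(R+tH)$ at zero, denoted $\mathrm d\kappa[H]$ and $\mathrm d^2\kappa[H]$, satisfy*
$$
\|\mathrm d\kappa[H]\|\le\kappa'(\rho)\|H\|,\qquad \|\mathrm d^2\kappa[H]\|\le|\kappa''(\rho)|\,\|H\|^2.\tag{4}
$$
*The map $\mathrm d\kappa$ is self-adjoint for the trace inner product.*

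*Proof.* For positive $r\ne1$, partial fractions give
$$
\int_0^\infty\frac{s\,ds}{(1+s)^2(r+s)}=\frac{r\log r}{(r-1)^2}-\frac1{r-1},
$$
and (2) follows. Hence
$$
\kappa'(r)=\int_0^\infty\frac{2s^2\,ds}{(1+s)^2(r+s)^2},\qquad
\kappa''(r)=-\int_0^\infty\frac{4s^2\,ds}{(1+s)^2(r+s)^3}.
$$
The bound on $\kappa'$ follows from $(1+s)(r+s)\ge(s+\sqrt r)^2$. The bound $16/27$ follows from $rs^2/(r+s)^3\le4/27$. Substituting $s=rt$ gives
$$
r\kappa'(r)=2\int_0^\infty\Big(\frac{rt}{1+rt}\Big)^2\frac{dt}{(1+t)^2}.
$$
This is increasing in $r$, so $r|\kappa''|\le\kappa'$.

Finally, with $G_s=(R+sI)^{-1}$,
$$
\mathrm d\kappa[H]=\int_0^\infty\frac{2s^2}{(1+s)^2}G_sHG_s\,ds,\qquad
\mathrm d^2\kappa[H]=-\int_0^\infty\frac{4s^2}{(1+s)^2}G_sHG_sHG_s\,ds.
$$
Self-adjointness is immediate, and $\|G_s\|\le(\rho+s)^{-1}$ gives (4). ∎

### 2.2 The Second Derivative along Mixture Geodesics

Let $\mu$ be normalized. We treat the mean displacement and the anisotropic part of the source together. Write $\Sigma_0=I+B_0B_0^\top$ with $B_0$ square, and form the $n\times(n+1)$ matrices
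$$
B=[\,B_0,\ 0\,],\qquad Z=[\,(R-I)B_0,\ m\,].
$$
Then $ZB^\top=(R-I)BB^\top$, and (1) becomes
$$
F=\operatorname{Tr}\phi(R)+\operatorname{Tr}\big(Z^\top\kappa(R)Z\big).\tag{5}
$$
A bound on $F$ thus controls $Z$, even though $B$ may be arbitrarily large.

Set $\omega(r)=\frac12(1-r)\kappa'(r)$. The Lyapunov operator $\mathcal L(X)=\Sigma_0RX+XR\Sigma_0$ is invertible on $S_n$, because $\Sigma_0R$ has positive eigenvalues. Define $E\in S_n$ by
$$
\mathcal L(E)=\mathrm d\kappa[ZZ^\top]+\omega(R)ZB^\top+BZ^\top\omega(R).\tag{6}
$$

**Lemma 2.** *Along an affinely parametrized line in $\mathcal D$, put $H=\dot R$ and $V=\dot Z$. In an orthonormal eigenbasis of $R$, with eigenvalues $r_i$,*
$$
\begin{aligned}
\ddot F={}&\sum_{i,j}2(r_i+r_j)\frac{\log r_i-\log r_j}{r_i-r_j}H_{ij}^2-2\operatorname{Tr}(EH^2)+\operatorname{Tr}\big(Z^\top\mathrm d^2\kappa[H]Z\big)\\
&+2\operatorname{Tr}\big(V^\top(\kappa(R)-2\log R-E)V\big)+4\operatorname{Tr}\big(V^\top\mathrm d\kappa[H]Z\big).
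\end{aligned}\tag{7}
$$
*Divided differences at equal arguments are understood as derivatives.*

*Proof.* We have $V=[HB_0,\dot m]$ and $\ddot Z=\ddot RB$. Since $M=R\Sigma_0R+mm^\top$ and $\ddot m=0$, the equation $\ddot M=0$ becomes
$$
\ddot R\Sigma_0R+R\Sigma_0\ddot R=-2(H^2+VV^\top).\tag{8}
$$
Differentiating (5) twice gives
$$
\begin{aligned}
\ddot F={}&\sum_{i,j}\frac{\phi'(r_i)-\phi'(r_j)}{r_i-r_j}H_{ij}^2+\operatorname{Tr}\big(Z^\top\mathrm d^2\kappa[H]Z\big)\\
&+2\operatorname{Tr}\big(V^\top\kappa(R)V\big)+4\operatorname{Tr}\big(V^\top\mathrm d\kappa[H]Z\big)+\operatorname{Tr}(\Gamma\ddot R),
\end{aligned}
$$
where
$$
\Gamma=4R\log R+\mathrm d\kappa[ZZ^\top]+\kappa(R)ZB^\top+BZ^\top\kappa(R).
$$
Differentiating $\phi=(r-1)^2\kappa$ yields $2r\log r=(r-1)(\kappa-\omega)$. Therefore
$$
\mathcal L(2\log R)=4R\log R+(\kappa-\omega)(R)ZB^\top+BZ^\top(\kappa-\omega)(R),
$$
and (6) shows that $\Gamma=\mathcal L(2\log R+E)$. By (8),
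$$
\operatorname{Tr}(\Gamma\ddot R)=-2\operatorname{Tr}\big((2\log R+E)(H^2+VV^\top)\big).
$$
To obtain (7), combine the coefficients of $H_{ij}^2$ using
$$
4\,\frac{a\log a-b\log b}{a-b}-2\log(ab)=2(a+b)\frac{\log a-\log b}{a-b}.\qquad∎
$$

**Proposition 3.** *Let $\mu$ be normalized. The Hessian of $F$ in moment coordinates is positive definite at every point of $\mathcal D$ where $F\le1$.*

*Proof.* *Step 1: consequences of $F\le1$.* Since $1-\phi(r)=r^2(1-2\log r)$, equation (5) places the spectrum of $R$ in $(0,\sqrt e\,]$. Put $\rho=\min\{1,\lambda_{\min}(R)\}$ and $z=\|Z\|_F$. Concavity of $\kappa$ gives $\kappa(\rho)\ge1+\rho$, so (5) also implies
$$
z^2\le\frac{\rho^2(1-2\log\rho)}{1+\rho}.
$$
Elementary maximization gives
$$
\max_{\rho>0}\rho\big(\tfrac16-2\log\rho\big)=2e^{-11/12}<\tfrac56,\qquad
\max_{\rho>0}\sqrt\rho\,(1-2\log\rho)=4e^{-3/4}<1.89.
$$
Together with (3), these inequalities yield
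$$
z^2\le\tfrac56\rho,\qquad z^2\kappa'(\rho)\le1.26\,\rho,\qquad z^2\kappa'(\rho)^2\le\tfrac{10}{27},\qquad z^2|\kappa''(\rho)|\le\tfrac{40}{81}<\tfrac12.\tag{9}
$$

We also need two scalar bounds on $(0,\sqrt e\,]$:
$$
-0.17\le\omega(r)\le1,\qquad \kappa(r)-2\log r\ge1.37.\tag{10}
$$
For $r\le1$ we have $0\le\omega\le1$, because $0\le\kappa'\le2$. For $1\le r\le\sqrt e$, inequality (3) gives
$$
0\le-\omega(r)\le\frac{r-1}{3\sqrt r}\le\tfrac23\sinh\tfrac14<0.17.
$$
By (3) again, $\kappa(r)-2\log r$ decreases on $(0,\sqrt e\,]$. Its value at the right endpoint is $(\sqrt e-1)^{-2}-1>1.37$.

*Step 2: a bound on $E$ that does not involve $B$.* Let $\tau=\lambda_{\max}(E)$, let $u$ be a corresponding unit eigenvector, and put $b=B^\top u$. Evaluate the quadratic forms of both sides of (6) at $u$. Since $R\Sigma_0=R+BB^\top+ZB^\top$, the result is
$$
2\tau\,u^\top Ru=u^\top\mathrm d\kappa[ZZ^\top]u+2b^\top Z^\top\big(\omega(R)-\tau I\big)u-2\tau\|b\|^2.
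$$
Suppose that $\tau\ge0.9$. Then (10) gives $\|\omega(R)-\tau I\|\le\tau+0.17$. Maximizing the right-hand side over all vectors $b$ and using (4), we obtain
$$
2\tau\rho\le z^2\kappa'(\rho)+\frac{z^2(\tau+0.17)^2}{2\tau}.
$$
Divide by $\tau\rho$ and apply (9):
$$
2\le\frac{1.26}{\tau}+\frac5{12}\Big(1+\frac{0.17}{\tau}\Big)^2<1.4+0.59.
$$
This is a contradiction. Hence $E\preceq0.9\,I$.

*Step 3: positivity.* The logarithmic mean is at most the arithmetic mean, so every coefficient in the sum in (7) is at least $4$. Using (4), (9), (10) and Step 2,
$$
\begin{aligned}
\ddot F&\ge(4-1.8-0.5)\|H\|_F^2+2(1.37-0.9)\|V\|_F^2-4\sqrt{10/27}\,\|H\|_F\|V\|_F\\
&=1.7\,\|H\|_F^2+0.94\,\|V\|_F^2-\sqrt{160/27}\,\|H\|_F\|V\|_F.
\end{aligned}
$$
This form is positive definite, since $160/27<6<4\cdot1.7\cdot0.94$. On a nonconstant line $(H,V)\ne0$, so $\ddot F>0$. ∎

### 2.3 The Convexity Threshold

For normalized $\mu$, the level $F=1$ is the lowest at which a ball reaches the singular covariances. We now show that convexity holds up to this level and fails as soon as it is passed.

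**Theorem 4.** *Let $n\ge1$, $\mu\in\mathcal G$ and $c>0$.*

1. *If $c\le1/4$, then $\mathcal B_\mu(c)$ is convex in moment coordinates, and $D_{\rm WKL}(\mu\Vert\cdot)$ is strictly convex on it.*
2. *If $c>1/4$, then $\mathcal B_\mu(c)$ is not even star-shaped about $\mu$ in these coordinates.*
3. *If $1/4<c\le1/2$, there is a translate $\mu'$ of $\mu$ such that $\mathcal B_\mu(c)\cap\mathcal B_{\mu'}(c)$ is disconnected. In particular, no global chart of $\mathcal G$ makes both balls convex.*

*Proof.* Normalize $\mu$ and write $C=4c$.

*Step 1: from local to global convexity.* This step is the classical Tietze–Nakajima argument. Let $U=\{F<1\}\subset\mathcal D$. From any point, first shrink $m$ linearly to zero with $R$ fixed. Then replace $R$ by $R^t$, with $t$ decreasing from one to zero. The function $F$ decreases strictly along each nonconstant stage. Thus $U$ is connected, and its closure in $\mathcal D$ is $\{F\le1\}$.

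Fix $x\in U$. The set of $y\in U$ with $[x,y]\subset U$ is nonempty and open. If $y\in U$ is a limit of such points, then $F\le1$ on $[x,y]\subset\mathcal D$. By Proposition 3, $F$ is convex on this segment, so $F\le\max\{F(x),F(y)\}<1$ there. The set is therefore also closed in $U$, and equals $U$.

It follows that $U$ and $\{F\le1\}$ are convex. By Proposition 3, $F$ is strictly convex on the latter, so its smaller sublevel sets are convex too.

*Step 2: failure above the threshold.* Let $u$ be a unit vector with $\Sigma_0u=u$, and put
$$
\nu_{a,r}=\mathcal N\big(au,\ \Sigma_0+(r^2-1)uu^\top\big),\qquad r\ge0.
$$
Here $R=I+(r-1)uu^\top$. Since $\phi'(0)=0$ and $\kappa'(0)=2$,
$$
F(\nu_{a,r})=\psi_a(r):=\phi(r)+a^2\kappa(r)=1+a^2+2a^2r+o(r)\qquad(r\downarrow0),\tag{11}
$$
locally uniformly in $a$.

Take $a=\sqrt{C-1}>0$. The moment segment from $\nu_{a,0}$ to $\mu$ consists of the measures $\nu_{(1-t)a,\,r_t}$, where $r_t^2=t+t(1-t)a^2$. Along it,
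$$
F=C+2a^2\sqrt{(1+a^2)t}+o(\sqrt t)>C
$$
for small $t>0$. By (11), $\nu_{a,0}$ is a limit of nondegenerate measures with $F<C$. By continuity, the segment from such a nearby measure to $\mu$ also leaves the ball.

*Step 3: a disconnected intersection.* Let $1<C\le2$. By (11), we can choose $r_0\in(0,1)$, and then $a$ slightly below $\sqrt{C-1}$, so that
$$
\psi_a(0)<C,\qquad \psi_a(r_0)>C,\qquad \psi_a(1)=2a^2<C.
$$
Let $F_\pm$ be the function (1) for the sources $\mathcal N(\pm au,\Sigma_0)$. Both use the same matrix $R$. On the intersection of their balls,
$$
C\ge\tfrac12(F_++F_-)\ge\operatorname{Tr}\phi(R)+a^2u^\top\kappa(R)u\ge\psi_a\big(\lambda_{\min}(R)\big).
$$
The continuous function $\lambda_{\min}(R)$ therefore omits the value $r_0$ on the intersection. However, the intersection contains $\nu_{0,r}$ both for small $r>0$ and for $r=1$, and $\lambda_{\min}(R)=r$ at these points. Hence it is disconnected. A common translation moves one of the two sources to $\mu$. ∎

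### 2.4 Equal Means and Dependence on the Source

The examples above use a displacement of the mean. Removing that displacement helps only when the source is exactly isotropic.

**Proposition 5.** *Restrict the target to have the same mean as $\mu$. If $\Sigma_0$ is a multiple of $I$, then $D_{\rm WKL}(\mu\Vert\cdot)$ is convex in $\Sigma$. Otherwise the restricted ball of relative radius $c$ is convex if and only if $c\le1/4$.*

*Proof.* Normalize $\mu$. If $\Sigma_0=I$, then $F=\operatorname{Tr}(\Sigma\log\Sigma-\Sigma+I)$, which is convex.

Otherwise, by Theorem 4, only $C=4c>1$ needs attention. Vary $\Sigma$ only on a plane spanned by eigenvectors of $\Sigma_0$ for the eigenvalue $1$ and a larger eigenvalue. This reduces the claim to $n=2$. After a small rotation of the eigenbasis, the entries of $\Sigma_0$ satisfy $\sigma_{12}\ne0$ and $\sigma_{22}<C$.

Choose $r>1$ with $\sigma_{11}\phi(r)+\sigma_{22}=C$. Put $R_*=\operatorname{diag}(r,0)$ and $\Sigma_*=R_*\Sigma_0R_*$, so that $F(\Sigma_*)=C$. Decreasing $r$ lowers $F$, so $\Sigma_*$ is a limit of points of the ball.

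Let $\Sigma(t)=(1-t)\Sigma_*+t\Sigma_0$ and $s=\sqrt{\det(\Sigma_0\Sigma(t))}$. The number $s$ is of exact order $\sqrt t$. For a nonzero $2\times2$ matrix $X\succeq0$,
$$
X^{1/2}=\frac{X+\sqrt{\det X}\,I}{\sqrt{\operatorname{Tr}X+2\sqrt{\det X}}}.
$$
Consequently,
$$
R(t)=\frac{\Sigma(t)+s\Sigma_0^{-1}}{\sqrt{\operatorname{Tr}(\Sigma_0\Sigma(t))+2s}}
=R_*+\frac{s\,yy^\top}{r\sigma_{11}^2\det\Sigma_0}+O(t),\qquad y=(-\sigma_{12},\sigma_{11})^\top.
$$
The eigenvalues of $R_*$ are simple and $\phi'(0)=0$. The derivative of $\operatorname{Tr}(\Sigma_0\phi(R))$ at $R_*$ in the direction $yy^\top$ is therefore
$$
\sigma_{11}\sigma_{12}^2\Big(\phi'(r)-2\,\frac{\phi(r)-1}{r}\Big)=2r\sigma_{11}\sigma_{12}^2>0.
$$
Thus $F(\Sigma(t))>C$ for small $t>0$, and we conclude as in Step 2 above. ∎

In the other argument there is no threshold.

**Proposition 6.** *For every $\nu\in\mathcal G$, the function $D_{\rm WKL}(\cdot\Vert\nu)$ is convex on all of $\mathcal D$.*

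*Proof.* Translate so that $\nu=\mathcal N(0,\Sigma)$, and let $(m_0,M_0)$ be the moments of the source. The matrix
$$
Y:=R^{-1}=\Sigma^{-1/2}\big(\Sigma^{1/2}(M_0-m_0m_0^\top)\Sigma^{1/2}\big)^{1/2}\Sigma^{-1/2}
$$
is concave in $(m_0,M_0)$ for the semidefinite order, because the square root is operator monotone and operator concave. By (1) and (2),
$$
F=\operatorname{Tr}(M_0-\Sigma)-2\operatorname{Tr}(\Sigma\log Y)+\int_0^\infty\frac{2s}{(1+s)^2}\,m_0^\top(I+sY)^{-1}m_0\,ds.
$$
The last two terms are jointly convex in $(m_0,Y)$ and decreasing in $Y$. They are therefore convex in $(m_0,M_0)$. ∎

### 2.5 Univariate Gaussian Measures and Gradient Flows

The plots in [4] use the mean and the standard deviation as coordinates. The same threshold applies in that chart.

**Proposition 7.** *Let $\mu=\mathcal N(m_0,\sigma_0^2)$ be univariate. The ball $\mathcal B_\mu(c)$ is convex in the coordinates $(m,\sigma)$ if and only if $c\le1/4$. In particular, the set $\{D_{\rm WKL}(\mu\Vert\cdot)\le1\}$ is convex in these coordinates exactly when $\sigma_0\ge2$.*

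*Proof.* Normalize $\mu$, and write $r=\sigma$ and $C=4c$. The ball is $\{|m|\le w(r)\}$ over the interval where $\phi\le C$, with $w^2=(C-\phi)/\kappa$. It is convex exactly when $w$ is concave. Where $w>0$, implicit differentiation gives $w''=-Q(w^2)/(4\kappa^2w^3)$, with
$$
Q(y)=\phi'^2+2y(\kappa\phi''-\kappa'\phi')+y^2(2\kappa\kappa''-3\kappa'^2).
$$

If $C>1$, then $w^2\to C-1$ and $\phi''\to-\infty$ as $r\downarrow0$. Hence $Q(w^2)\to-\infty$, and $w$ is not concave.

Let $C\le1$ and put $L=1-2\log r>0$. Then $0<w^2\le y_1:=r^2L/\kappa$. The polynomial $Q$ is concave and $Q(0)\ge0$, so it suffices to show that $Q(y_1)\ge0$. Set $p=r\kappa'/\kappa$ and $q=-r^2\kappa''/\kappa$. Since $\kappa(r)\ge\sqrt r$ on $(0,\sqrt e\,]$, inequality (3) gives $0\le q\le p\le2/3$. Substituting $\phi'=2r(1-L)$ and $\phi''=6-2L$ yields
$$
r^{-2}Q(y_1)=4+4L(1-p)+L^2(4p-2q-3p^2)>0.\qquad∎
$$

**Corollary 8.** *For any smooth Riemannian metric on $\mathcal G$, the negative gradient flow of $D_{\rm WKL}(\mu\Vert\cdot)$ converges to $\mu$ from every point of $\mathcal B_\mu(1/4)$. If $n=1$ and $c>1/4$, then $\mathcal B_\mu(c)$ contains a nonempty open set from which the Euclidean negative gradient flow in $(m,\sigma)$ reaches $\sigma=0$ in finite time.*

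*Proof.* Normalize $\mu$. By Theorem 4, $\mu$ is the only critical point in $\{F\le1\}$. After any positive time, a trajectory starting there lies in $\{F\le C\}$ for some $C<1$. This set is compact in $\mathcal D$ by (5). The trajectory therefore exists for all positive times and converges to $\mu$.

For the second claim, choose $a$ with $0<a^2<4c-1$. The Euclidean gradient of $F$ extends continuously to $(m,\sigma)=(a,0)$, where $F<4c$ and $\partial_\sigma F=2a^2$. Near this point, $\dot m$ is bounded and $\dot\sigma$ is bounded above by a negative constant. All trajectories starting sufficiently close to it reach $\sigma=0$ in finite time. ∎

## 3 WKL Projection onto Moment Constraints

Nonconvexity alone does not rule out efficient optimization. We now show that for WKL projection the geometric and computational thresholds coincide.

### 3.1 The Projection Problem and Its Relation to Optimal Transport

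For fixed $c>0$, an instance of $\mathrm{PROJ}(c)$ consists of:

- a source $\mu\in\mathcal G$;
- a polyhedron $P\subset\mathbb R^n\times S_n$, given by linear inequalities;
- a feasible point $\xi_*\in P\cap\mathcal D$;
- an accuracy $\varepsilon>0$.

All data are rational and written in binary, and $n$ is part of the input. It is promised that
$$
\mathrm{OPT}:=\inf_{\nu\in P\cap\mathcal D}D_{\rm WKL}(\mu\Vert\nu)<c\lambda.
$$
The point $\xi_*$ only certifies feasibility and need not belong to $\mathcal B_\mu(c)$.

An *$\alpha$-approximation* is a polynomial-time algorithm that returns a rational $\nu\in P\cap\mathcal D$ with
$$
D_{\rm WKL}(\mu\Vert\nu)\le\alpha\,\mathrm{OPT}+\varepsilon.
$$

The natural convex substitute for $F$ is the squared Wasserstein distance
$$
W:=W_2^2(\mu,\nu)=\operatorname{Tr}\big(\Sigma_0(R-I)^2\big)+\|m-m_0\|^2.
$$
Its convexity on $\overline{\mathcal D}$ is well known. Indeed, it differs by an affine function from $-2\operatorname{Tr}\big(\Sigma_0^{1/2}(M-mm^\top)\Sigma_0^{1/2}\big)^{1/2}$.

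**Lemma 9.** *On $\overline{\mathcal D}$ we have $W\le F\le\kappa\big(1+\sqrt{W/\lambda}\big)\,W$.*

*Proof.* Since $\phi=(r-1)^2\kappa$ and $\kappa\ge1$ is increasing, (1) gives $W\le F\le\kappa(\|R\|)W$. Moreover, $\lambda\|R-I\|^2\le W$. ∎

### 3.2 Hardness from Failure of Monotonicity under Marginalization

A bivariate Gaussian can have a smaller WKL divergence from the standard Gaussian than its first marginal has. An optimizer therefore gains by correlating the first coordinate with some other direction. The next lemma makes it NP-hard to decide whether such a direction is available.

**Lemma 10.** *For $a>0$ and $0<v<\Lambda$, put*
$$
A_1=\phi(\sqrt v)+a^2\kappa(\sqrt v),\qquad
A_2=1+\phi(\sqrt\Lambda)+a^2\Big(1+\frac v\Lambda\big(\kappa(\sqrt\Lambda)-1\big)\Big).
$$
*If $A_1<4c$ and $1\le\alpha<A_1/A_2$, then an $\alpha$-approximation for $\mathrm{PROJ}(c)$ implies* P = NP. *This remains true when $\mu=\mathcal N(0,I)$ and the constraints fix the target mean.*

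*Proof.* Let $S\succeq0$ be a $2\times2$ matrix of rank one with trace $\Lambda$ and $S_{11}=v$. For a standard Gaussian source, $A_2$ is the value of $F$ at $\mathcal N((a,0)^\top,S)$, and $A_1$ is its value at the first marginal. By continuity, we may perturb $a$ and $S$ so that they are rational, $S\succ0$ and $S_{12}\ne0$, while preserving both strict inequalities. From now on $v$, $A_1$ and $A_2$ refer to the perturbed data. Fix a rational $\eta>0$ with $\alpha A_2+3\eta<A_1$.

Let $K\subset\mathbb R^N$ be a polytope from Lemma 12 in Appendix A, for a constant $\delta$ to be chosen below. Thus $0\in K$, and either $K$ contains a unit vector or $\|x\|^2\le\delta$ throughout $K$.

In dimension $n=N+1$, with first coordinate vector $u$, take $\mu=\mathcal N(0,I)$ and define $P$ by
$$
m=au,\qquad M_{11}=a^2+v,\qquad (M_{1j})_{j\ge2}\in S_{12}K.
$$
The measure $\mathcal N(au,\operatorname{diag}(v,I))$ is feasible and has $F=A_1<4c$. It supplies $\xi_*$ and verifies the promise.

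Suppose first that $K$ contains a unit vector $x$. Let $\Sigma$ have matrix $S$ on the plane with orthonormal basis $u,(0,x)$, and let it be the identity on the orthogonal complement. Then $\mathcal N(au,\Sigma)$ is feasible and has $F=A_2$.

Suppose instead that $\|x\|^2\le\delta$ on $K$, and consider any feasible target. Let $\pi$ be the spectral measure of $\Sigma$ in the vector $u$. It has mean $\Sigma_{11}=v$ and variance
$$
\sum_{j\ge2}\Sigma_{1j}^2\le S_{12}^2\,\delta.
$$
Since $\phi\ge0$ and $R=\Sigma^{1/2}$,
$$
F\ge u^\top\big(\phi(R)+a^2\kappa(R)\big)u=\int\psi_a(\sqrt t)\,d\pi(t).
$$
The integrand is continuous and nonnegative, and equals $A_1$ at $t=v$. By Chebyshev's inequality, $F\ge A_1-\eta$ once $\delta$ is small enough. The choice of $\delta$ depends only on $a$, $S$ and $\eta$.

Run the approximation with $\varepsilon=\eta/4$. Its output has $F\le\alpha A_2+\eta<A_1-2\eta$ in the first case, and $F\ge A_1-\eta$ in the second. Evaluating $F$ to accuracy $\eta/3$ distinguishes the two cases. ∎

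### 3.3 The Complexity Threshold and the Optimal Approximation Factor

**Theorem 11.** *The following statements hold for $\mathrm{PROJ}(c)$.*

1. *If $c\le1/4$, there is a $1$-approximation.*
2. *For every $c>0$, minimizing $W$ gives a $\kappa(1+2\sqrt c)$-approximation. This factor is $\log c+O(1)$ as $c\to\infty$.*
3. *For every $c>1/4$, there is $\alpha(c)>1$ such that an $\alpha(c)$-approximation implies* P = NP, *even for a standard Gaussian source and a prescribed target mean. As $c\to\infty$, one can take*
$$
\alpha(c)=\log c-5\log\log c-O(1).
$$

*Proof.* *Step 1: the algorithms.* By Theorem 4, $F$ is convex on the convex set $\{F\le\lambda\}$. Lemma 13 in Appendix B turns this into the first assertion.

The same lemma, together with $W\le F$, gives a feasible point with $W\le4\,\mathrm{OPT}+4\varepsilon'$ for any prescribed $\varepsilon'>0$. The function $w\mapsto w\,\kappa(1+\sqrt{w/\lambda})$ is increasing, and its derivative on $[0,(4c+1)\lambda]$ is bounded in terms of $c$. Take $\varepsilon'$ below a sufficiently small constant multiple of $\min\{\varepsilon,\lambda\}$. Lemma 9 then gives
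$$
F\le4\kappa(1+2\sqrt c)\,\mathrm{OPT}+4\varepsilon.
$$
Since $\kappa(r)=2\log r-1+o(1)$ as $r\to\infty$, the second assertion follows.

*Step 2: hardness for every $c>1/4$.* In Lemma 10, take $\Lambda=1$ and fix $a$ with $0<a^2<4c-1$. By (11), as $v\downarrow0$,
$$
A_1=1+a^2+2a^2\sqrt v+o(\sqrt v),\qquad A_2=1+a^2+a^2v.
$$
Hence $A_2<A_1<4c$ for small $v$.

*Step 3: hardness for large $c$.* Put $\ell=\log(4c)$ and choose
$$
a^2=\frac{4c}{\ell},\qquad \Lambda=\frac{a^2}{\ell^2},\qquad v=\frac{a^2}{\ell^4}.
$$
Then $\log v=\ell-5\log\ell$. Using $0\le\phi(\sqrt t)\le t\log t$ for $t\ge1$, we find
$$
A_1=a^2\big(\ell-5\log\ell-1+o(1)\big),\qquad A_2=a^2\big(1+O(1/\ell)\big).
$$
Thus $A_1<4c$ for large $c$, and $A_1/A_2=\ell-5\log\ell+O(1)$. Lemma 10 completes the proof. ∎

In particular, without a promise on the optimal value, WKL projection has no constant-factor approximation unless P = NP.

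## 4 Conclusion

Gaussian WKL divergence is globally convex in the moments of its source. In the moments of its target, its balls are convex exactly up to the level $\lambda_{\min}(\Sigma_0)/4$, where they first reach the singular covariances. The obstruction beyond that level is a square-root cusp of the divergence at the boundary, and no change of coordinates removes it.

Unless P = NP, the same level is the exact limit of efficient projection onto linear moment inequalities. At large relative levels $c$, the optimal approximation factor is then $(1+o(1))\log c$. We have not determined the exact factor at a fixed $c>1/4$, and our reduction does not address constraints consisting only of equalities.

## Appendix A: Norm Maximization with Perfect Completeness

The following is a version of the known hardness of norm maximization [7, 8]. It uses the encoding of two-prover games by quadratic programs from [7]. We include the proof because Lemma 10 needs this particular normalization.

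**Lemma 12.** *For every $\delta>0$, the following problem is NP-hard. Given rational inequalities defining a polytope $K$ with $0\in K$, distinguish the case that $K$ contains a unit vector from the case that $\|x\|^2\le\delta$ for all $x\in K$.*

*Proof.* A Label Cover instance consists of a bipartite graph with sides $U$ and $U'$, finite label sets for the two sides, and a map $\pi_e$ from left labels to right labels for each edge $e$. All vertices of $U$ have the same positive degree. An edge $e=(u,u')$ is satisfied when $\pi_e$ sends the label of $u$ to the label of $u'$.

By the PCP theorem [11] and parallel repetition [12], for label sets of a size depending only on $\delta$, it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\delta$ of the edges can be satisfied. Taking disjoint copies, we may assume that $|U|$ is a perfect square.

Introduce variables $p_{u,i}\ge0$ with $\sum_ip_{u,i}\le1$ for each $u\in U$. Require that the sums
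$$
q_{u',j}=\sum_{i:\,\pi_e(i)=j}p_{u,i}
$$
agree for all edges $e=(u,u')$ at $u'$. Let $K$ consist of the resulting vectors $x=p/\sqrt{|U|}$. It contains zero, and a satisfying labeling gives a unit vector in $K$.

Given $x\in K$, label the vertices independently, giving $u$ the label $i$ with probability at least $p_{u,i}$ and $u'$ the label $j$ with probability at least $q_{u',j}$. The edge $e=(u,u')$ is satisfied with probability at least
$$
\sum_ip_{u,i}\,q_{u',\pi_e(i)}\ge\sum_ip_{u,i}^2.
$$
Averaging over the edges shows that some labeling satisfies a fraction at least $\|x\|^2$. ∎

## Appendix B: Polynomial-Time Minimization in the Convex Regime

We use the following consequence of [13, Theorem 4.3.13]. Suppose that a convex body is given by an inner ball, an outer ball and a weak membership oracle. Suppose also that an efficiently computable convex function on the ambient space has a known Lipschitz bound. Then, for any $\delta>0$, one can find in oracle-polynomial time a rational point within $\delta$ of the body whose value exceeds the minimum over the body by at most $\delta$. A weak membership oracle certifies, for a given point and tolerance, either that the point is within the tolerance of the body or that it is within the tolerance of the complement.

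**Lemma 13.** *Given $\mu,P,\xi_*,\varepsilon$ as in Section 3.1, let $g=W$ or $g=F$, and put $g_*=\inf_{P\cap\mathcal D}g$. If $g=F$, assume that $g_*<\lambda$. Then a rational point of $P\cap\mathcal D$ with $g\le g_*+4\varepsilon$ can be computed in polynomial time.*

*Proof.* Assume $\varepsilon\le1/2$. Distances are taken in the maximum norm of the coordinates, and "poly" denotes a polynomial in the input length. Let $\bar T=\operatorname{Tr}\Sigma_0$ if $g=F$. If $g=W$, let $\bar T\le2^{\rm poly}$ be an integer exceeding $W(\xi_*)$.

Since $g\ge W$, the set $\{g\le\bar T+1\}$ lies in a ball of radius $2^{\rm poly}$. On the part of $\overline{\mathcal D}$ in any such ball,
$$
|g(\xi)-g(\xi')|\le2^{\rm poly}\operatorname{dist}(\xi,\xi')^{1/2}.\tag{12}
$$
Indeed, the matrix square root is $\frac12$-Hölder. The functions $\phi$ and $\kappa$ are Lipschitz on bounded intervals, and Lipschitz scalar functions induce Lipschitz matrix functions in the Frobenius norm. By approximate diagonalization, $g$ can likewise be evaluated to $k$ bits in time polynomial in $k$ and the length of the data.

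*Step 1: restoring feasibility.* Suppose that a rational point $\xi$ is within $\delta_0$ both of $P$ and of some $\xi'\in\overline{\mathcal D}$ with $g(\xi')\le\bar T$. Find a nearest point $p\in P$ by linear programming, and set $\hat\xi=(1-\theta)p+\theta\xi_*\in P$.

The convex set $\mathcal D$ contains a ball of radius $\varrho=2^{-\rm poly}$ about $\xi_*$. Hence $\hat\xi\in\mathcal D$ whenever $2\delta_0<\theta\varrho$. By (12), we can fix $\theta$ and $\delta_0$, both of size $2^{-\rm poly}$, so that in addition $g(\hat\xi)\le g(\xi')+\varepsilon$.

*Step 2: a convex program.* For a rational $T\in(0,\bar T]$, consider
$$
\mathcal E=\{(\xi,t):\xi\in\overline{\mathcal D},\ g(\xi)\le t\le T\},\qquad
f(\xi,t)=t+\frac{\bar T+2}{\delta_0}\operatorname{dist}(\xi,P).
$$
If $g=W$, take $T=\bar T$. Then $\mathcal E$ is convex and $\min_{\mathcal E}f\le g_*$.

If $g=F$, take $(1-2\zeta)\lambda\le T\le(1-\zeta)\lambda$, where $\zeta=2^{-\rm poly}$ is chosen after $\delta_0$. Singular targets have $F\ge\lambda$, so $\mathcal E$ is convex by Theorem 4. Let $\xi$ be feasible with $F(\xi)<\lambda$. Contracting it toward $\mu$ by the factor $T/\lambda$ gives a point with $F\le\min\{T,F(\xi)\}$, at distance at most $2^{\rm poly}\zeta$ from $P$. For small enough $\zeta$, therefore, $\min_{\mathcal E}f\le g_*+\varepsilon$.

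In both cases, (12) shows that $\mathcal E$ contains a ball of radius $2^{-\rm poly}$ about $(\mu,T/2)$.

*Step 3: the oracle.* Reject a point if it is outside the outer ball or if $\xi\notin\overline{\mathcal D}$. Both conditions can be tested exactly. Otherwise evaluate $h=\max\{g(\xi)-t,\,t-T\}$ to a small accuracy $\delta'$, and accept if the computed value is nonpositive. When $g=F$, take $2\delta'<\lambda-T$.

An accepted point has $h\le\delta'$, so it lies in the region where $h$ is convex. Since $h(\mu,T/2)=-T/2$, moving it a fraction $2\delta'/T$ of the way to $(\mu,T/2)$ brings it into $\mathcal E$. A point rejected by this test has $h>-\delta'$, so changing $t$ by $\delta'$ in one of the two directions gives a point outside $\mathcal E$. This is a polynomial-time weak membership oracle.

*Step 4: conclusion.* The cited theorem yields $(\xi,t)$ within $\min\{\delta_0,\varepsilon\}$ of some $(\xi',t')\in\mathcal E$, with $f(\xi,t)\le g_*+2\varepsilon$. Since $t\ge-\varepsilon$ and $g_*\le\bar T$, we have $\operatorname{dist}(\xi,P)\le\delta_0$. Also $g(\xi')\le t'\le g_*+3\varepsilon$. Step 1 now gives the required point. ∎
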